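# A short proof of the Newton-Raphson error bounds for expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia, Stupfler and Usseglio-Carleve proved that the Newton-Raphson algorithm for an expectile of level $\tau>1/2$, started below its target, converges monotonically and quadratically when the distribution has a finite mean and a continuous density. We deduce their theorem, with the same constants, from one identity obtained by subtracting two weighted expectations. The proof uses no convexity, no differentiation and no passage to the limit in the iteration. It gives a geometric rate for every distribution with a finite mean, and the quadratic bounds whenever there is a bounded density between the starting point and the target. We also reprove their theorem on the mean as a control variate. There, a chord argument shows that the variance reduction factor is monotone on each side of $\tau=1/2$ for every distribution with finite positive variance.

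**Keywords:** Control variates, Expectiles, Newton-Raphson method, Quadratic convergence, Weighted means.

## 1 Introduction

The expectiles of Newey and Powell (1987) extend the mean by weighting upward and downward deviations differently. Let $X$ have distribution $\mu$, finite mean $m$, distribution function $F$ and survival function $\overline F=1-F$. Its expectile $\xi_\tau$ of level $\tau\in(0,1)$ is the unique solution of

$$\mathbb E[w_{\xi_\tau}(X)(X-\xi_\tau)]=0,\quad\text{where } w_x(y)=1-\tau+(2\tau-1)\mathbb 1_{\{y>x\}}. \tag{1}$$

This is the first-order condition for the loss $\eta_\tau(y)=|\tau-\mathbb 1_{\{y\le0\}}|\,y^2$, and $\xi_{1/2}=m$. Expectiles first appeared in regression. Much of the present interest in them comes from risk management, because for $\tau\ge1/2$ they are both coherent and elicitable (Bellini et al., 2014; Ziegel, 2016).

Equation (1) seldom has an explicit solution. It does say that $\xi_\tau$ is a fixed point of the weighted mean

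$$T(x)=\frac{\mathbb E[w_x(X)X]}{D(x)},\quad\text{where } D(x)=\mathbb E[w_x(X)]=\tau\overline F(x)+(1-\tau)F(x),$$

see Bellini et al. (2014) or Equation (19) in Holzmann and Klar (2016). This suggests the iteration

$$x_{n+1}=T(x_n)=\frac{(2\tau-1)\mathbb E[X\mathbb 1_{\{X>x_n\}}]+(1-\tau)m}{1-\tau+(2\tau-1)\overline F(x_n)}. \tag{2}$$

Daouia et al. (2024) obtain (2) as the Newton-Raphson algorithm for (1). Their main convergence result, Theorem 2.2, states that the iterates increase to $\xi_\tau$ with explicit quadratic error bounds, provided that $\tau>1/2$, $x_0<\xi_\tau$, and $\mu$ has a density which is continuous on $[x_0,\xi_\tau]$. The proof has three stages. Convexity prevents the iterates from overshooting, continuity of the Newton map identifies their limit, and a second-order Taylor formula gives the rate.

Ha et al. (2025) later proved that (2) converges for any distribution with a finite mean. They exclude overshooting by comparing truncated expectations (their Theorem 2.5), and identify the limit by dominated convergence (their Theorem 2.7). That argument yields no rate, so the quadratic bounds still rest on the Taylor formula.

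We show that one line replaces all three stages. For $x\le\xi_\tau$, the weights $w_x$ and $w_{\xi_\tau}$ differ only on $(x,\xi_\tau]$, and this leads to

$$\xi_\tau-T(x)=\frac{2\tau-1}{D(x)}\,\mathbb E\big[(\xi_\tau-X)\mathbb 1_{\{x<X\le\xi_\tau\}}\big]. \tag{3}$$

Monotonicity, convergence and the quadratic bounds are then immediate estimates of the right-hand side. Both earlier proofs come close to (3). The comparison of Ha et al. (2025) records its sign, and for a continuous density it coincides with the Taylor remainder of Daouia et al. (2024). Our observation is that the exact identity follows from linearity of the expectation alone, and that it makes a separate convergence argument unnecessary.

We also treat Theorem 3.1 of Daouia et al. (2024), on Monte-Carlo computation with the mean as a control variate, which has the longest proof in their article. Its monotonicity assertion is obtained there by differentiating a variance ratio with respect to $\tau$. We compare two levels directly, using the classical sign-change technique of Karlin and Novikoff (1963). This removes the continuity assumption from that assertion, and avoids a calculation in which there is a sign error.

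Section 2 states the error bounds for (2) and examines their constants. Section 3 deals with control variates, and Section 4 discusses the scope of the arguments. The proofs are in Appendix A, and the sign error is documented in Appendix B.

## 2 Expectile computation with weighted means

We take $\tau>1/2$. Lower levels reduce to this case, since changing $(X,\tau)$ into $(-X,1-\tau)$ changes the sign of the expectile.

### 2.1 General distributions: Error bounds

**Theorem 2.1.** *Let $\mu$ have a finite first moment, let $\tau\in(1/2,1)$ and $x_0\le\xi_\tau$, and define $(x_n)$ by (2).*

*(i) The sequence $(x_n)$ is nondecreasing and converges to $\xi_\tau$. More precisely, for all $n\ge0$,*

$$0\le\xi_\tau-x_{n+1}\le\frac{2\tau-1}{\tau}\,(\xi_\tau-x_n). \tag{4}$$

*(ii) Suppose also that the restriction of $\mu$ to $[x_0,\xi_\tau]$ has a bounded Lebesgue density $f$. Then, for all $n,p\ge0$,*

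$$|x_{n+1}-\xi_\tau|\le\frac12\,\frac{(2\tau-1)\sup_{[x_n,\xi_\tau]}f}{1-\tau+(2\tau-1)\overline F(x_n)}\,|x_n-\xi_\tau|^2 \tag{5}$$

*and, with the convention $0^0=1$,*

$$|x_{n+p}-\xi_\tau|\le\left(\frac12\,\frac{(2\tau-1)\sup_{[x_p,\xi_\tau]}f}{1-\tau+(2\tau-1)\overline F(\xi_\tau)}\right)^{2^n-1}|x_p-\xi_\tau|^{2^n}. \tag{6}$$

A density that is continuous on $[x_0,\xi_\tau]$ is bounded there, and the suprema are then maxima. Theorem 2.1 therefore contains the whole of Theorem 2.2 in Daouia et al. (2024). The factor $(2\tau-1)/\tau$ also occurs in Theorem 2.1 of Ha et al. (2025), as the contraction constant of a different, "one-sided" iteration.

### 2.2 Particular distributions: Sharpness of the constants

Neither of the one-step bounds can be improved in general.

**Example 2.1** (Uniform distribution)**.** Let $\mu$ be uniform on $[0,1]$ and $x_0\in[0,\xi_\tau)$. Identity (3) reads

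$$\xi_\tau-x_{n+1}=\frac12\,\frac{2\tau-1}{\tau-(2\tau-1)x_n}\,(\xi_\tau-x_n)^2,$$

so (5) is an equality at every step.

**Example 2.2** (Bernoulli distribution)**.** Let $\mu(\{1\})=q=1-\mu(\{0\})$ with $q\in(0,1)$, so that $0<\xi_\tau<1$. For $x_0<0$ we have $D(x_0)=\tau$, and (3) gives

$$\xi_\tau-x_1=\frac{2\tau-1}{\tau}\,(1-q)\,\xi_\tau.$$

Letting $x_0\uparrow0$ and then $q\downarrow0$ shows that no smaller factor in (4) is valid for all distributions.

## 3 Monte-Carlo computation with the mean as a control variate

In this section $\tau\in(0,1)$, and $\mu$ has variance $\sigma^2\in(0,\infty)$. Put $\psi_\tau(y)=w_{\xi_\tau}(y)(y-\xi_\tau)$, so that $\psi_\tau(X)$ is centered by (1). With

$$A(x)=\mathbb E[(X-x)_+^2]\quad\text{and}\quad B(x)=\mathbb E[(x-X)_+^2],$$

define the positive numbers

$$\begin{aligned}u(\tau)&=\operatorname{Cov}(X,\psi_\tau(X))=\mathbb E[\eta_\tau(X-\xi_\tau)]=\tau A(\xi_\tau)+(1-\tau)B(\xi_\tau),\\ v(\tau)&=\operatorname{Var}(\psi_\tau(X))=\tau^2A(\xi_\tau)+(1-\tau)^2B(\xi_\tau).\end{aligned} \tag{7}$$

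The quantity $R(\tau,\mu)$ of Daouia et al. (2024) is the squared correlation between $X$ and $\psi_\tau(X)$:

$$R(\tau)=\frac{u(\tau)^2}{\sigma^2v(\tau)}.$$

Let $X_1,\dots,X_n$ be independent copies of $X$, with sample mean $\overline X_n$ and sample variance $\widehat\sigma_n^2$. Write $\widehat\xi_{\tau,n}$ and $\widehat D_n$ for the expectile and the function $D$ of their empirical distribution. When $m$ is known, Daouia et al. (2024) propose the estimator

$$\widetilde\xi_{\tau,n}=\widehat\xi_{\tau,n}-\frac{\widehat u_n}{\widehat\sigma_n^2\,\widehat D_n(\widehat\xi_{\tau,n})}(\overline X_n-m),\quad\text{where } \widehat u_n=\frac1n\sum_{i=1}^n\eta_\tau(X_i-\widehat\xi_{\tau,n}).$$

It is well defined with probability tending to 1. The next two results together contain their Theorem 3.1.

**Theorem 3.1.** *Let $\mu$ have finite positive variance and no atom at $\xi_\tau$. Then*

$$\sqrt n\,(\widetilde\xi_{\tau,n}-\xi_\tau)\xrightarrow{d}\mathcal N\left(0,\frac{v(\tau)}{D(\xi_\tau)^2}\,(1-R(\tau))\right).$$

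*This variance is the minimum, over $c\in\mathbb R$, of the asymptotic variances of $\widehat\xi_{\tau,n}+c(\overline X_n-m)$.*

**Theorem 3.2.** *Let $\mu$ have finite positive variance. Then $R(1/2)=1$, and the following hold.*

*(i) If the support of $\mu$ has at least three points, then $1-R$ is strictly decreasing on $(0,1/2]$ and strictly increasing on $[1/2,1)$. If it has two points, then $1-R$ is identically zero.*

*(ii) If $F$ is continuous on $(\xi_{\tau_1},\xi_{\tau_2})$, where $0\le\tau_1<\tau_2\le1$ and $\xi_0,\xi_1$ denote the endpoints of the support, then $R$ is continuously differentiable on $(\tau_1,\tau_2)$.*

**Example 3.1** (Claim counts)**.** Theorem 3.2(i) applies to any nondegenerate Poisson distribution. The variance reduction factor $1-R$ is thus strictly increasing on all of $[1/2,1)$, although $\xi_\tau$ crosses infinitely many atoms over this range.

## 4 Discussion

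Identity (3) shows that the error after one step is carried entirely by the mass between the current iterate and the target. Bounding this mass by $\overline F(x_n)$ gives the geometric rate, and bounding it through a density gives the quadratic rate. Continuity of the density plays no role.

Corollaries 2.3 and 2.4 and Theorem 2.3 of Daouia et al. (2024) are derived there from the conclusions of their Theorem 2.2, so those derivations can start from Theorem 2.1 above. We have not revisited their formulae for discrete distributions or their results on extreme quantiles as control variates.

## Appendix A Proofs

*Proof of Theorem 2.1.* Write $\xi=\xi_\tau$ and let $x\le\xi$. By the definition of $T$ and by (1),

$$\begin{aligned}D(x)(\xi-T(x))&=\mathbb E[w_x(X)(\xi-X)]-\mathbb E[w_\xi(X)(\xi-X)]\\&=(2\tau-1)\,\mathbb E\big[(\xi-X)\mathbb 1_{\{x<X\le\xi\}}\big],\end{aligned}$$

which is (3).

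(i) The last expectation lies between $0$ and $(\xi-x)\overline F(x)$, and $\overline F(x)\le D(x)/\tau$. By induction, $x_n\le\xi$ and (4) holds for all $n$. Since $(2\tau-1)/\tau<1$, the errors $e_n=\xi-x_n$ decrease to $0$.

(ii) At $x=x_n$, the same expectation is

$$\int_{x_n}^{\xi}(\xi-y)f(y)\,\mathrm dy\le\frac{e_n^2}{2}\sup_{[x_n,\xi]}f,$$

which gives (5). Let $K$ be the constant in parentheses in (6). For $k\ge p$ we have $x_p\le x_k\le\xi$, so (5) implies $e_{k+1}\le Ke_k^2$. Induction on $n$ gives $e_{n+p}\le K^{2^n-1}e_p^{2^n}$, which is (6). □

*Proof of Theorem 3.1.* Write $\xi$, $\widehat\xi$, $u$, $v$, $R$ without their indices or arguments. The function $x\mapsto n^{-1}\sum_iw_x(X_i)(X_i-x)$ is continuous and piecewise linear with slope $-\widehat D_n(x)$, and it vanishes at $\widehat\xi$. Hence

$$\frac1n\sum_{i=1}^n\psi_\tau(X_i)=\int_\xi^{\widehat\xi}\widehat D_n(x)\,\mathrm dx.$$

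The left-hand side is $O_{\mathbb P}(n^{-1/2})$ and $\widehat D_n\ge\min(\tau,1-\tau)$, so $\widehat\xi-\xi=O_{\mathbb P}(n^{-1/2})$. By the Glivenko-Cantelli theorem and the continuity of $D$ at $\xi$, the supremum of $|\widehat D_n-D(\xi)|$ over the closed interval with endpoints $\xi$ and $\widehat\xi$ tends to $0$ in probability. We thus recover the linearization in Theorem 3 of Holzmann and Klar (2016):

$$\widehat\xi-\xi=\frac1{nD(\xi)}\sum_{i=1}^n\psi_\tau(X_i)+o_{\mathbb P}(n^{-1/2}).$$

By the central limit theorem, $\sqrt n\,\{\widehat\xi+c(\overline X_n-m)-\xi\}$ is asymptotically centered normal with variance

$$\operatorname{Var}\left(\frac{\psi_\tau(X)}{D(\xi)}+cX\right)=\frac{v}{D(\xi)^2}(1-R)+\sigma^2\left(c+\frac{u}{\sigma^2D(\xi)}\right)^2.$$

The minimum is attained at $c=-u/(\sigma^2D(\xi))$.

By Slutsky's lemma, it remains to check that the coefficient in $\widetilde\xi_{\tau,n}$ tends to this value in probability. We have $\widehat\sigma_n^2\to\sigma^2$, and we showed above that $\widehat D_n(\widehat\xi)\to D(\xi)$. Since $\sqrt{\eta_\tau}$ is 1-Lipschitz, the triangle inequality in $\mathbb R^n$ gives

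$$\left|\,\widehat u_n^{1/2}-\Big(\frac1n\sum_{i=1}^n\eta_\tau(X_i-\xi)\Big)^{1/2}\right|\le|\widehat\xi-\xi|.$$

So $\widehat u_n\to u$ by the law of large numbers. □

*Proof of Theorem 3.2.* We use two basic facts about a nondegenerate distribution with finite mean (Holzmann and Klar, 2016, Proposition 1). The map $\tau\mapsto\xi_\tau$ is strictly increasing. It is also continuously differentiable near any $\tau$ such that $F$ is continuous near $\xi_\tau$.

If $\tau=1/2$, or if the support has two points, then $\psi_\tau(X)$ is almost surely an increasing affine function of $X$, and so $R(\tau)=1$.

(i) Let the support have at least three points. Changing $(X,\tau)$ into $(-X,1-\tau)$ leaves $R$ unchanged, so it suffices to prove that $R(t)<R(s)$ for $1/2\le s<t<1$. The functions $h_\tau=\psi_\tau/u(\tau)$ satisfy

$$\mathbb E[h_\tau(X)]=0,\qquad\mathbb E[Xh_\tau(X)]=1,\qquad\mathbb E[h_\tau(X)^2]=\frac1{\sigma^2R(\tau)}.$$

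Consequently, $d=h_t-h_s$ satisfies

$$\mathbb E[\ell(X)d(X)]=0\quad\text{for every affine function }\ell. \tag{A1}$$

On $[\xi_s,\xi_t]$ we have $h_t\le0\le h_s$, and the two functions have no common zero, so $d<0$ there. Moreover, $d$ is affine on $(-\infty,\xi_s]$ and on $[\xi_t,\infty)$. Hence $d$ is negative on an interval $(a,b)$, zero at its finite endpoints, and positive elsewhere. In particular, $d$ has at most two zeros, so $\mathbb P(d(X)\ne0)>0$.

Both $a$ and $b$ are finite. Otherwise $d(y)$ would everywhere have the sign of one of the affine functions $y-b$, $a-y$ or $-1$, contradicting (A1).

Let $\ell$ be the affine function that agrees with $h_s$ at $a$ and $b$. Since $s\ge1/2$, the function $h_s$ is convex, so $h_s\le\ell$ on $[a,b]$ and $h_s\ge\ell$ elsewhere. Thus $(h_s-\ell)d\ge0$, and (A1) gives $\mathbb E[h_s(X)d(X)]\ge0$. It follows that

$$\frac1{\sigma^2R(t)}-\frac1{\sigma^2R(s)}=2\,\mathbb E[h_s(X)d(X)]+\mathbb E[d(X)^2]>0.$$

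(ii) The functions $A$ and $B$ have the continuous derivatives $A'(x)=-2\mathbb E[(X-x)_+]$ and $B'(x)=2\mathbb E[(x-X)_+]$. The map $\tau\mapsto\xi_\tau$ is continuously differentiable on $(\tau_1,\tau_2)$. The claim follows from (7) and $v>0$. □

## Appendix B The derivative of the variance reduction factor

This appendix is not used in the proofs. Work under the assumption of Theorem 3.2(ii), and write $A=A(\xi_\tau)$, $B=B(\xi_\tau)$ and $\xi_\tau'=\mathrm d\xi_\tau/\mathrm d\tau$. Daouia et al. (2024) note that $R'$ has the sign of $2u'v-v'u$, and they correctly obtain

$$u'=A-B,\qquad v'=2\tau A-2(1-\tau)B+2\tau(1-\tau)\,\xi_\tau'\,(m-\xi_\tau).$$

Substitution gives

$$2u'v-v'u=2\big\{(1-2\tau)AB-\tau(1-\tau)\,u\,\xi_\tau'\,(m-\xi_\tau)\big\}. \tag{B1}$$

The authors' manuscript, which is the version we consulted, has a plus sign between the two terms, and concludes from the fact that $1-2\tau$ and $m-\xi_\tau$ have the same sign. In (B1) the two terms compete, so that approach needs a further inequality.

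The Bernoulli distribution with parameter $1/2$ provides a check. Here $\xi_\tau=\tau$, $A=(1-\tau)^2/2$, $B=\tau^2/2$ and $u=\tau(1-\tau)/2$. Both products inside the braces equal $(1-2\tau)\tau^2(1-\tau)^2/4$, so they cancel, as they must since $R\equiv1$. Theorem 3.2 confirms the monotonicity stated by Daouia et al. (2024), which has to be read in the weak sense for two-point distributions.
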